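# Near-Optimal Communication for Robust Multi-Factor Gaussian Regression with Correlated Corruption

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When several responses, such as the factors of a personality test, are corrupted on the same samples, each factor can use the others to reduce its own bias. If every factor is fitted by a separate worker, this help must be paid for in communication. This paper determines the price up to logarithmic factors. We consider $M$ linear regressions with shared standard Gaussian features in dimension $p$, standard Gaussian noise, and $n\gtrsim p\log(nM)$ samples. An adversary who sees the data, but not the coins of the protocol, corrupts the responses of at most $\eta n$ samples, where $\eta$ is known and below a small absolute constant. With $b$ bits of total communication, the optimal $\ell_2$ error averaged over the factors is

$$\sqrt{\frac pn}+\frac{\eta}{\sqrt M}+\min\Big\{\eta,\Big(\frac{p\,\eta^3}{b}\Big)^{1/4}\Big\}$$

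up to powers of $\log(nM)$. The lower bound allows any number of rounds. The upper bound is attained in one round, in which only a random committee of factors speaks. A polynomial-time version loses a further factor $\eta^{-1/2}$, so it is near-optimal for fixed $\eta$.

## 1 INTRODUCTION

Personality prediction fits several trait scores to one set of user features. A careless or dishonest respondent tends to spoil all of the scores at once. The RMFP model [1] formalizes this as the *correlated corruption property*: all factors have the same corrupted samples. It fits the factors in parallel, lets each propose a set of uncorrupted samples, and merges the proposals by global consensus or majority voting.

The possible gain is large. Under contamination at rate $\eta$, separate estimation leaves a bias of order $\eta$ per factor, while joint estimation leaves only $\eta/\sqrt M$ on average [2]. The joint estimator, however, pools all responses. The workers of RMFP instead exchange $M$ subsets of the samples in each iteration, and the guarantee stated in [1] is of the order of the noise level and does not improve with $M$. This suggests a question: *how many bits must the factors exchange in order to profit from their shared corruption?*

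There are three obstacles. 1) **Corruption that no single factor can see.** The adversary can make the responses of each factor look almost exactly clean, with the wrong coefficients. 2) **Few bits for many factors.** The budget may be smaller than $M$ or $n$, so that most workers stay silent and most samples are never discussed. 3) **Interaction.** Workers may take turns to narrow down a list of suspects, and a lower bound must cover all such strategies.

Under the assumptions of Section 3, the contributions are as follows.

- **Determining the trade-off between bits and accuracy.** For errors $\delta$ between the pooled rate and $\eta$, about $p\eta^3/\delta^4$ bits are necessary and sufficient. Outside logarithms, this depends on neither $M$ nor $n$.
- **Designing a one-round consolidation protocol.** A random committee of $k$ factors votes on about $pk/\eta$ random samples. This reduces the average bias of *all* factors to about $\eta/\sqrt k$. A polynomial-time decoder achieves about $\sqrt{\eta/k}$.
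- **Proving an information inequality for interactive workers.** A bit loses information when it is used as evidence about the corrupted set, and again when that evidence is used for another factor. Our inequality captures both losses, together with the rarity of corruption, for any number of workers and rounds.

Section 2 discusses earlier work, and Section 3 defines the problem. Section 4 describes the protocol. Section 5 states the upper and lower bounds, Section 6 compares their consequences, and Section 7 concludes. Complete proofs are in the supplement that follows the references.

## 2 RELATED WORK

Three lines of work are relevant.

**Robust regression:** Hard thresholding for corrupted responses is analyzed by Bhatia et al. [3] and adapted to several factors in [1]. Gao [2, Theorem 4.1] obtains the optimal squared Frobenius error $pM/n+\eta^2$ under Huber contamination and points out that separate estimation is suboptimal. These are the two ends of our trade-off, and we do not claim them as new. Single-response regression with clean features and adaptive contamination is studied in [4]. Hiding a parameter behind contamination is a standard lower-bound device [5]. Our decoder uses resilience [6], spectral reweighting [7], and repeated robust estimation of a gradient [8]. These works place no limit on communication.

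**Distributed robust learning:** In [9, 10], different machines hold different *samples*. In our setting, the responses of every sample are spread over all machines, so no machine can inspect a whole sample. Robust mean estimation from quantized data is studied in [11]. The unbiased one-bit rounding that we use is classical.

**Communication lower bounds:** Hadar et al. [12] determine the cost of estimating a correlation between two parties, building on the symmetric strong data processing inequality of [13]. Covariance matrices with split coordinates are treated in [14]. Braverman et al. [15] bound what many parties can reveal about a shared hidden bit. Lemma 4 below is essentially from [12], and the first half of the proof of Lemma 5 is an elementary case of the inequality in [15]. Our new step is to combine the two effects within one interactive protocol, in which the recipient may also speak. We know of no earlier result that gives the trade-off studied here.

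## 3 PROBLEM SETTING

Let $X=[x_1,\dots,x_n]\in\mathbb R^{p\times n}$, and let $X_T$ consist of the columns indexed by $T$. As in [1], factor $m\in[M]$ has responses

$$y^{(m)}=X^T\beta_*^{(m)}+u^{(m)}+\varepsilon^{(m)}.$$

All entries of $X$ and of the noise vectors $\varepsilon^{(m)}$ are independent $\mathcal N(0,1)$. The coefficients are arbitrary.

**DEFINITION 1. *Correlated corruption.*** *A possibly randomized adversary sees the coefficients, the features and the noise. It chooses vectors $u^{(1)},\dots,u^{(M)}$ with a common support of size at most $\eta n$.*

**DEFINITION 2. *$b$-bit protocol.*** *All workers know $X$ and $\eta$ and share random coins, which the adversary does not see. Only worker $m$ knows $y^{(m)}$. The workers write at most $b$ bits in total on a public board. The board, the coins and $X$ determine who writes next and when to stop. Worker $m$ then computes $\hat\beta^{(m)}$, which it need not publish.*

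We use the error measure of [1],

$$\mathrm{err}=\frac1M\sum_{m=1}^M\|\hat\beta^{(m)}-\beta_*^{(m)}\|_2 .$$

Let $\mathrm{err}^*(b)$ be the infimum of all $t$ such that some $b$-bit protocol has $\Pr(\mathrm{err}>t)\le0.1$ for all coefficients and all adversaries. Put

$$\Lambda=\log(3nM),\qquad \psi(b)=\sqrt{\frac pn}+\frac\eta{\sqrt M}+\min\Big\{\eta,\Big(\frac{p\eta^3}b\Big)^{1/4}\Big\},$$

where the minimum equals $\eta$ if $b=0$.

**Standing assumptions.** Throughout, $0<\eta\le\eta_0$ and $n\ge C_0p\Lambda$, for absolute constants $\eta_0$ and $C_0$. The letters $c,C$ denote positive absolute constants, and $K$ is one fixed large absolute constant. Logarithms are natural, and an unlabelled matrix norm is the operator norm.

## 4 COMMITTEE CONSOLIDATION MODEL

The protocol has one parameter, the committee size $k\in\{0,\dots,M-1\}$. Set

$$L=\sqrt{K\Lambda},\qquad N=\lceil Kp(k+1)\Lambda/\eta\rceil,\qquad s=\lceil4\eta N\rceil .$$

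We will choose $k$ so that $N\le n$. The coins select, uniformly and independently, a *committee* $\mathcal J$ of $k$ factors and a *panel* $\mathcal P$ of $N$ samples.

### 4.1 Local Estimation

Worker $m$ computes a least absolute deviations fit $\tilde\beta^{(m)}$. It clips its residuals $y_i^{(m)}-x_i^T\tilde\beta^{(m)}$ to $[-L,L]$, obtaining a vector $r^{(m)}$.

**DEFINITION 3. *Ballot.*** *The ballot of factor $m$ has two parts.*

- *The summary $h^{(m)}$ is $Xr^{(m)}/n$, with each entry rounded to the nearest multiple of $1/n$ in $[-2L,2L]$.*
- *For each $i\in\mathcal P$, the vote $v_i^{(m)}$ is $L$ with probability $(L+r_i^{(m)})/(2L)$ and $-L$ otherwise. Votes are drawn independently.*

A ballot takes at most $2N$ bits. Each vote is an unbiased estimate of a clipped residual. In contrast to the sets exchanged in RMFP, the votes retain information about the signs of the residuals.

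### 4.2 Corruption Consolidation

For a group $G$ of $d$ factors, let $H\in\mathbb R^{p\times d}$ collect their summaries and let $v_i\in\mathbb R^d$ collect their votes on sample $i$. For a candidate correction $D\in\mathbb R^{p\times d}$ to the local fits, define

$$\Phi_i(D)=x_i(v_i-D^Tx_i)^T,\qquad \mathcal C=\Big\{c\in[0,1]^{\mathcal P}:\sum_ic_i\le2s\Big\}.$$

The panel is reweighted by a vector $w$ with $\mathbf 1-w\in\mathcal C$, chosen to minimize one of two criteria.

**DEFINITION 4. *Exact and spectral criteria.***

$$\Omega_1(w)=\max_{c\in\mathcal C}\Big\|\frac1N\sum_{i\in\mathcal P}c_iw_i\Phi_i(D)\Big\|_F,\qquad \Omega_2(w)=\frac{\sqrt{2s}}N\max_{\|A\|_F=1}\Big(\sum_{i\in\mathcal P}w_i^2\langle A,\Phi_i(D)\rangle^2\Big)^{1/2}.$$

The Cauchy–Schwarz inequality gives $\Omega_1\le\Omega_2$. Minimizing $\Omega_2$ is a semidefinite program of polynomial size. We do not claim an efficient method for $\Omega_1$.

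### 4.3 Algorithm

**Algorithm 1: COMMITTEE CONSOLIDATION**

1. Every worker computes its local fit and its ballot.
2. The workers in $\mathcal J$ publish their ballots.
3. Each worker $m$ takes $G=\mathcal J\cup\{m\}$, sets $D=0$, and repeats $\lceil K\Lambda\rceil$ times:
   - Choose $w$ that minimizes the criterion to within $1/n$.
   - Set $D\leftarrow H-\frac1N\sum_{i\in\mathcal P}(1-w_i)\Phi_i(D)$.
4. It projects $D$ onto the Frobenius ball of radius $8\sqrt{|G|}$ and calls the result $D_G$.
5. It outputs $\tilde\beta^{(m)}$ plus the column of $D_G$ that belongs to $m$.

Steps 3 and 4 use a fixed deterministic rule, so $D_G$ does not depend on which member of $G$ computes it. The total communication is at most $2kN$ bits.

The summaries use all $n$ samples. The panel only has to estimate the contribution of the corrupted samples, which is why its size can be proportional to $1/\eta$ instead of $1/\eta^2$.

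## 5 RECOVERY ANALYSIS

### 5.1 Upper Bound

Let $\Delta^{(m)}=\beta_*^{(m)}-\tilde\beta^{(m)}$, and let $\Delta_G$ have columns $\Delta^{(m)}$ for $m\in G$.

**LEMMA 1.** *There is an event $\mathcal E$, determined by the features and noise, with $\Pr(\mathcal E)\ge0.95$, on which the following holds for every $m$. We have $\|\Delta^{(m)}\|_2\le8$, and $r_i^{(m)}=x_i^T\Delta^{(m)}+\varepsilon_i^{(m)}$ for all but at most $p$ uncorrupted samples.*

**LEMMA 2.** *Suppose $N\le n$. For every fixed group with $1\le|G|\le k+1$,*

$$\mathbb E\big[\|D_G-\Delta_G\|_F^2\mathbf 1_{\mathcal E}\big]\le C\Big(\tau^2+\frac{(k+1)p}n\Big).$$

*Here $\tau=\sqrt\Lambda\,\eta\log(1/\eta)$ for the exact criterion and $\tau=\Lambda\sqrt\eta$ for the spectral criterion.*

The term $\tau^2$ is paid once by the whole group. A random silent worker is exchangeable with the committee members, so its expected share is $1/(k+1)$. This leads to the upper bound.

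**THEOREM 1.** *Under the standing assumptions, for every $b\ge0$, Algorithm 1 with suitable parameters uses at most $b$ bits and satisfies, with probability at least $0.9$,*

$$\mathrm{err}\le C\Lambda^2\psi(b)$$

*with the exact criterion. With the spectral criterion it runs in polynomial time and satisfies $\mathrm{err}\le C\Lambda^2\eta^{-1/2}\psi(b)$ with the same probability.*

### 5.2 Lower Bound

The hard instances have corrupted responses that are individually close in law to clean ones.

**DEFINITION 5. *$(q,\kappa)$-faint corruption.*** *Let $q\le1/2$ and $\kappa\le1/4$. Labels $Z_1,\dots,Z_n$ are independent Bernoulli$(q)$. Given the labels, all responses are independent. The response $y_i^{(m)}$ has law $P_{im}$ if $Z_i=0$, and law $(1+\ell_{im})P_{im}$ if $Z_i=1$, where $|\ell_{im}|\le\kappa$.*

**LEMMA 3.** *Run a deterministic $b$-bit protocol with transcript $\Pi$ under $(q,\kappa)$-faint corruption. Let $\mathrm{KL}_m$ be the Kullback–Leibler divergence of the law of $(y^{(m)},\Pi)$ from the law it would have if $y^{(m)}$ were replaced by an independent copy. Then*

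$$\frac1M\sum_{m=1}^M\mathrm{KL}_m\le32\,q\kappa^2\Big(\kappa^2+\frac1M\Big)b .$$

When $M\ge\kappa^{-2}$, a bit is therefore worth only $O(q\kappa^4)$ to an average worker. We will hide coefficients of norm $\delta$ with $q\approx\eta$ and $\kappa\approx\delta/\eta$. A worker needs information of order $p$ to learn them, which forces $b\gtrsim p\eta^3/\delta^4$ up to logarithms.

**THEOREM 2.** *Under the standing assumptions, for every $b\ge0$,*

$$\mathrm{err}^*(b)\ge c\,\psi(b)/\Lambda .$$

*This holds for any number of rounds and unlimited computation, even if all coefficient vectors have norm at most one.*

Solving the two theorems for $b$ gives the cost of a prescribed accuracy.

**COROLLARY 1.** *If $C\Lambda^2(\sqrt{p/n}+\eta/\sqrt M)\le\delta\le c\eta/\Lambda$, then the least $b$ with $\mathrm{err}^*(b)\le\delta$ lies between $c\Lambda^{-4}p\eta^3/\delta^4$ and $C\Lambda^8p\eta^3/\delta^4$.*

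## 6 COMPARISON

Table 1 lists consequences of the theorems. All errors and budgets are up to powers of $\Lambda$. The last three rows assume that the target is below $\eta$ by a sufficiently large power of $\Lambda$.

**Table 1: Cost of Consolidation**

| Target error | Regime | Bits necessary and sufficient |
|---|---|---|
| $\eta+\sqrt{p/n}$ | any | $0$ |
| $\delta$ | $\delta\ge\sqrt{p/n}+\eta/\sqrt M$ | $p\eta^3/\delta^4$ |
| $\eta/\sqrt M$ | $M\le\eta^2n/p$ | $pM^2/\eta$ |
| $\sqrt{p/n}$ | $M\ge\eta^2n/p$ | $\eta^3n^2/p$ |

Three points follow, again up to logarithms. 1) Once a target is attainable, adding factors does not raise its total cost. 2) The pooled rate costs at most $\eta nM$ bits, the geometric mean of the last two entries. One RMFP iteration, with its sets sent as indicator vectors, already uses $nM$ bits. 3) In the last row the cost is quadratic in $n$. It is larger, by a factor $\eta^2n/p$, than the roughly $\eta n$ bits needed to write down the corrupted set.

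## 7 CONCLUSION

For Gaussian features and noise and a small known corruption ratio, communication removes the bias of multi-factor regression at a fourth-root rate. One round of voting by a random committee is optimal up to logarithms among all interactive protocols. Three matters remain open: the exact logarithmic factors, corruption ratios up to $1/2$, and whether the factor $\eta^{-1/2}$ can be avoided in polynomial time.

## SUPPLEMENT A: PROOF OF THE UPPER BOUND

We choose $K$ large, then $\eta_0$ small, then $C_0$ large. Besides standard scalar concentration inequalities, we use two facts.

- **(F1)** [16] A $p\times j$ standard Gaussian matrix has norm at most $\sqrt j+\sqrt p+t$, except with probability $\exp(-t^2/2)$. If $j\ge p$, its least singular value is at least $\sqrt j-\sqrt p-t$, with the same exceptional probability.
- **(F2)** [17] Let $W_i$ be independent positive semidefinite $j\times j$ matrices with $\|W_i\|\le R$ and $\|\sum\mathbb EW_i\|\le\mu$. For $t\ge\mathrm e\mu$, we have $\Pr(\|\sum W_i\|\ge t)\le j(\mathrm e\mu/t)^{t/R}$.

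### A.1 Proof of Lemma 1

Let $\mathcal E$ be the event that, for an absolute constant $C_1$:

- (a) $\|X_T\|^2\le C_1(p+|T|\Lambda)$ for all $T\subseteq[n]$.
- (b) $\|XX^T/n-I_p\|\le C_1\sqrt{p/n}\le1$.
- (c) $\sum_i|x_i^Tz|\ge n\|z\|_2/2$ for all $z$.
- (d) $\max_i|\varepsilon_i^{(m)}|\le L/2$ and $\sum_i|\varepsilon_i^{(m)}|\le n$ for all $m$.

Each has probability at least $0.99$. For (a) and (b), use (F1), with a union bound over $T$ for (a). For (c), symmetrization and contraction give

$$\mathbb E\sup_{\|z\|_2=1}\Big|\frac1n\sum_i|x_i^Tz|-\sqrt{2/\pi}\Big|\le4\sqrt{p/n},$$

and Markov's inequality applies. For (d), use Gaussian concentration and a union bound.

Let $B_0$ be the corrupted set and write $z=\Delta^{(m)}$. Comparing the absolute losses at $\tilde\beta^{(m)}$ and $\beta_*^{(m)}$ gives

$$\sum_{i=1}^n|x_i^Tz|-2\sum_{i\in B_0}|x_i^Tz|\le2\sum_{i=1}^n|\varepsilon_i^{(m)}|\le2n .$$

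By (b), the sum over $B_0$ is at most $\sqrt{2\eta}\,n\|z\|_2\le n\|z\|_2/8$. With (c), this gives $\|z\|_2\le8$.

By (d), an uncorrupted residual can be clipped only on $T=\{i:|x_i^Tz|>L/2\}$. By (a),

$$|T|K\Lambda/4\le64C_1(p+|T|\Lambda).$$

For $K\ge512C_1$ this forces $|T|\le p$. ∎

### A.2 Proof of Lemma 2

Write $d=|G|$ and $\Delta=\Delta_G$. Let $r_i,\varepsilon_i\in\mathbb R^d$ collect the group's clipped residuals and noise on sample $i$. Define

$$a_i=r_i-\Delta^Tx_i-\varepsilon_i,\qquad B=\{i:a_i\ne0\},\qquad \zeta_i=\varepsilon_i+(v_i-r_i).$$

Then $v_i=\Delta^Tx_i+a_i+\zeta_i$ on the panel. On $\mathcal E$, Lemma 1 gives $|B|\le\eta n+dp\le2\eta n$. Also, (a) gives $\|x_i\|_2^2\le2C_1p\Lambda$.

**Step 1: the panel is well behaved.** Put $\nu=2s\log(\mathrm eN/(2s))$ and $\omega=16\nu/N$. Then $pd\le2s\le\nu$ and $\omega\le160\eta\log(1/\eta)$. The panel has at most $\exp(\nu)$ subsets of size at most $2s$, which we call *small*.

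We claim that, on $\mathcal E$ and outside an event of probability $(nM)^{-2}$:

- (i) $|\mathcal P\cap B|\le s$.
- (ii) $\|X_{\mathcal P}\|^2\le4N$, and $\|X_T\|^2\le\omega N$ for all small $T$.
- (iii) $\|\sum_{i\in T}x_i\zeta_i^T\|_F\le3L\omega N$ for all small $T$.
- (iv) $\sum_{i\in\mathcal P}\langle A,x_i\zeta_i^T\rangle^2\le96\Lambda L^2N$ whenever $\|A\|_F=1$.

The panel is independent of the data. Given the data, $|\mathcal P\cap B|$ is hypergeometric with mean at most $2\eta N$, so (i) fails with probability at most $\exp(-2\eta N/3)$. Given the panel, $X_{\mathcal P}$ is standard Gaussian. Thus (F1), with $t=\sqrt N/2$ for the panel and $t=2\sqrt\nu$ for each small set, proves (ii) except with probability $\exp(-N/8)+\exp(-\nu)$.

For (iii) and (iv), we treat the two summands of $\zeta_i$ separately. For $\varepsilon_i$ we condition on $(X,\mathcal P)$, and for $v_i-r_i$ we condition on all data and $\mathcal P$. We may assume (a) and (ii), which depend only on $(X,\mathcal P)$. In either case, call the summand $\xi_i$. Its entries are independent, centered and sub-Gaussian with variance proxy $L^2$.

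Fix a small $T$ and a matrix with $\|A\|_F=1$. Then $\sum_{i\in T}x_i^TA\xi_i$ has variance proxy

$$L^2\|A^TX_T\|_F^2\le16L^2\nu,$$

so it exceeds $12L\nu$ with probability at most $\exp(-4\nu)$. Take a union bound over small sets and over a $1/2$-net of the unit sphere with at most $5^{pd}\le\exp(2\nu)$ points. Except with probability $\exp(-\nu)$, this gives $\|\sum_{i\in T}x_i\xi_i^T\|_F\le24L\nu$ for all small $T$. Adding the two summands proves (iii).

For (iv), replace noise entries of magnitude above $L/2$ by zero. This keeps them centered and changes nothing on $\mathcal E$. The matrices $(x_ix_i^T)\otimes(\xi_i\xi_i^T)$ now have norm at most $8C_1p\Lambda dL^2\le L^2N$, and the sum of their means has norm at most $4L^2N$. By (F2), their sum has norm at most $24\Lambda L^2N$, except with probability $pd\,2^{-24\Lambda}$. This proves (iv).

Since $\eta N\ge K\Lambda$, the exceptional probabilities sum to at most $(nM)^{-2}$.

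**Step 2: the iteration contracts.** Assume $\mathcal E$ and (i)–(iv). Put $E=D-\Delta$ and $F_i=x_i\zeta_i^T-x_ix_i^TE$, so that $\Phi_i(D)=x_ia_i^T+F_i$. The extreme points of $\mathcal C$ are the indicators of small sets. Hence (ii) and (iii) give

$$\Big\|\frac1N\sum_ic_iF_i\Big\|_F\le3L\omega+\omega\|E\|_F\qquad(c\in\mathcal C).\tag{1}$$

Let $R=H-\Delta-\frac1N\sum_{i\in\mathcal P}x_ia_i^T$. After one update, the error is

$$E^+=R+\frac1N\sum_{i\in\mathcal P\cap B}w_i\Phi_i(D)-\frac1N\sum_{i\in\mathcal P\cap B}F_i-\frac1N\sum_{i\in\mathcal P\setminus B}(1-w_i)F_i .$$

By (i) and (1),

$$\|E^+\|_F\le\|R\|_F+\Omega_1(w)+6L\omega+2\omega\|E\|_F.\tag{2}$$

For the exact criterion, compare $w$ with the indicator of $\mathcal P\setminus B$. By (1), $\Omega_1(w)\le3L\omega+\omega\|E\|_F+1/n$.

For the spectral criterion, let $T$ contain the $s$ panel samples with the largest $\|E^Tx_i\|_2$. Compare $w$ with the indicator of $\mathcal P\setminus(B\cup T)$, which is feasible. By (ii), each $i\in\mathcal P\setminus T$ has $\|E^Tx_i\|_2^2\le\omega N\|E\|_F^2/s$. So for $\|A\|_F=1$,

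$$\sum_{i\in\mathcal P\setminus T}\langle A,x_ix_i^TE\rangle^2\le\frac{\omega N\|E\|_F^2}s\sum_{i\in\mathcal P}\|A^Tx_i\|_2^2\le\frac{4\omega N^2\|E\|_F^2}s .$$

Together with (iv), this yields

$$\Omega_1(w)\le\Omega_2(w)\le C\Lambda\sqrt\eta+\sqrt{8\omega}\,\|E\|_F+1/n .$$

In both cases, for small $\eta_0$, inequality (2) becomes

$$\|E^+\|_F\le\tfrac12\|E\|_F+\|R\|_F+C\tau+1/n .$$

Initially $\|E\|_F\le8\sqrt d$, and the final projection cannot increase the error. Therefore

$$\|D_G-\Delta\|_F\le2\|R\|_F+C\tau+3/n.\tag{3}$$

**Step 3: the remainder is small.** On $\mathcal E$, the entries of $Xr^{(m)}/n$ are at most $\sqrt2L$ in magnitude, so rounding moves each by at most $1/n$. Apart from this rounding error,

$$R=\Big(\frac{XX^T}n-I_p\Big)\Delta+\frac1n\sum_{i=1}^nx_i\varepsilon_i^T+\Big(\frac1n\sum_{i=1}^nx_ia_i^T-\frac1N\sum_{i\in\mathcal P}x_ia_i^T\Big).$$

On $\mathcal E$, the first term has squared Frobenius norm at most $Cdp/n$. The second has expected squared norm $dp/n$.

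The third is the error of a sample mean drawn without replacement. Given the data, its expected squared norm is at most $(Nn)^{-1}\sum_{i\in B}\|x_i\|_2^2\|a_i\|_2^2$. On $\mathcal E$,

$$\sum_{i\in B}\|a_i\|_2^2\le5dL^2|B|+2\|X_B\|^2\|\Delta\|_F^2\le C\eta nd\Lambda .$$

The third term thus contributes at most $C\eta pd\Lambda^2/N\le C\eta^2\Lambda\le C\tau^2$.

Insert these bounds into (3). On the exceptional event of Step 1, the squared error is at most $256d$ by projection, which contributes at most $256d/(nM)^2$. ∎

### A.3 Proof of Theorem 1

Let $V$ be the bound in Lemma 2. The total squared error of the committee members is $\|D_{\mathcal J}-\Delta_{\mathcal J}\|_F^2$, or zero if $k=0$.

For the other workers, the pairs $(\mathcal J,m)$ with $m\notin\mathcal J$ correspond bijectively to the pairs $(G,m)$ with $|G|=k+1$ and $m\in G$. Their total squared error, averaged over $\mathcal J$, is therefore

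$$\binom Mk^{-1}\sum_{|G|=k+1}\|D_G-\Delta_G\|_F^2 .$$

By Jensen's inequality,

$$\mathbb E[\mathrm{err}^2\mathbf 1_{\mathcal E}]\le\frac VM\Big(1+\frac{M-k}{k+1}\Big)\le\frac{2V}{k+1}.$$

Markov's inequality now gives, with probability at least $0.9$,

$$\mathrm{err}\le C\Big(\frac\tau{\sqrt{k+1}}+\sqrt{\frac pn}\Big).\tag{4}$$

Let $n_1=Kp\Lambda/\eta$. If $n\ge2n_1$, choose

$$k+1=\Big\lfloor\min\Big\{M,\ \frac n{2n_1},\ 1+\sqrt{\frac b{8n_1}}\Big\}\Big\rfloor .$$

Then $N\le2(k+1)n_1\le n$, and the communication is at most $2kN\le8k^2n_1\le b$. Moreover, $\eta/\sqrt{k+1}\le C\sqrt\Lambda\,\psi(b)$ and $\log(1/\eta)\le\Lambda$. Both claims follow from (4).

If $n<2n_1$, run the algorithm with $k=0$ and with the larger ratio $\eta'=2Kp\Lambda/n\le\eta_0$. For either criterion, (4) gives $\mathrm{err}\le C\Lambda^{3/2}\sqrt{p/n}$.

The spectral version requires one linear program and $O(\Lambda)$ approximately solved semidefinite programs per worker, all of polynomial size. ∎

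## SUPPLEMENT B: PROOF OF THE LOWER BOUND

For a deterministic protocol and fixed $X$, the inputs that produce a transcript $\pi$ form a product set. Thus $\mathbf 1\{\Pi=\pi\}=\prod_jf_{j,\pi}(y^{(j)})$ for suitable functions $f_{j,\pi}$. There are at most $2^b$ transcripts, so $\Pi$ has entropy at most $b$.

### B.1 Two Auxiliary Lemmas

**LEMMA 4** (cf. [12]). *Let $Z$ and $\Pi$ take finitely many values. Suppose $\Pr(\Pi=\pi\mid U,Z)=f_\pi(U)g_\pi(Z)$, where the nonnegative products sum to one over $\pi$ for all arguments. Form a reference law by making $U$ and $Z$ independent, with the same marginals. Let $\mathrm{KL}_U$ and $\mathrm{KL}_Z$ be the divergences of the laws of $(U,\Pi)$ and $(Z,\Pi)$ from their reference laws. Then*

$$\mathrm{KL}_U\le I(U;Z)-I(U;Z\mid\Pi)\le\mathrm{KL}_U+\mathrm{KL}_Z .$$

*Proof.* Write $\bar f=\mathbb Ef_\pi(U)$ and $\bar g=\mathbb Eg_\pi(Z)$. Below, these quantities and the inner conditional expectations are evaluated at $\pi=\Pi$. The middle expression equals $I(U;\Pi)+I(Z;\Pi)-I(U,Z;\Pi)$, which is

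$$\mathbb E\log\frac{\mathbb E[g\mid U]}{\bar g}+\mathbb E\log\frac{\mathbb E[f\mid Z]}{\bar f}-\mathbb E\log\frac{\Pr(\Pi)}{\bar f\bar g}.$$

The first two terms are $\mathrm{KL}_U$ and $\mathrm{KL}_Z$. The last expectation is the divergence between the two laws of $\Pi$. By data processing, it lies in $[0,\mathrm{KL}_Z]$. ∎

**LEMMA 5.** *Consider one sample $(Z,Y_1,\dots,Y_M)$ under $(q,\kappa)$-faint corruption. Suppose $\Pi$ is finite-valued with $\Pr(\Pi=\pi\mid Z,Y)=\prod_jf_{j,\pi}(Y_j)$. With $\iota_j=I(Y_j;\Pi\mid Z=0)$,*

$$I(Y_1;Z)-I(Y_1;Z\mid\Pi)\le16q\kappa^2\Big(\iota_1+\kappa^2\sum_{j\ge2}\iota_j\Big).$$

*Proof.* Let $\mathbb E_0$ denote expectation given $Z=0$. We consider only transcripts of positive probability. This set does not depend on $Z$, since the likelihood ratios are positive. Define

$$t_j(\pi)=\mathbb E_0[\ell_j(Y_j)\mid\Pi=\pi]=\frac{\mathbb E_0[f_{j,\pi}\ell_j]}{\mathbb E_0f_{j,\pi}} .$$

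Then $|t_j|\le\kappa$ and $\mathbb E_0t_j=0$. Pinsker's inequality gives $\mathbb E_0t_j^2\le2\kappa^2\iota_j$.

Put $f=f_{1,\pi}$ and $g(z)=\mathbb E[\prod_{j\ge2}f_{j,\pi}(Y_j)\mid Z=z]$, and let

$$\lambda=\frac{g(1)}{g(0)}=\prod_{j\ge2}(1+t_j).$$

This is the likelihood ratio of the transcript when workers $2,\dots,M$ receive corrupted inputs and worker 1 does not. Hence $\mathbb E_0\lambda=1$. Using $(\sqrt\lambda-1)^2\le\lambda-1-\log\lambda$ and $-\log(1+t)\le-t+t^2$ for $|t|\le1/4$, we get

$$\gamma:=\mathbb E_0(\sqrt\lambda-1)^2\le\sum_{j\ge2}\mathbb E_0t_j^2\le2\kappa^2\sum_{j\ge2}\iota_j.\tag{5}$$

Apply Lemma 4 with $U=Y_1$, and bound each divergence by the corresponding $\chi^2$ divergence. Let $f_0=\mathbb E_0f(Y_1)$. Then

$$\Pr(\Pi=\pi\mid Z=0)=f_0g(0),\qquad \bar f=f_0(1+qt_1),\qquad \bar g=g(0)(1-q+q\lambda)\ge qg(0)(1+\lambda).$$

Bayes' rule gives $|\Pr(Z=1\mid Y_1)-q|\le q\kappa$, so $|\mathbb E[g\mid Y_1]-\bar g|\le q\kappa g(0)|\lambda-1|$. Therefore

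$$\mathrm{KL}_U\le\sum_\pi\frac{\mathbb E\big[f\,(\mathbb E[g\mid Y_1]-\bar g)^2\big]}{\bar g}\le2q\kappa^2\,\mathbb E_0\frac{(\lambda-1)^2}{1+\lambda}\le4q\kappa^2\gamma .$$

Similarly, $\mathbb E[f\mid Z]-\bar f=f_0t_1(Z-q)$, so

$$\mathrm{KL}_Z\le\mathbb E_0\Big[\frac{t_1^2}{1+qt_1}\big((1-q)q^2+q(1-q)^2\lambda\big)\Big]\le2q\,\mathbb E_0[t_1^2(1+\lambda)].$$

Since $\lambda\le2+2(\sqrt\lambda-1)^2$, this is at most $6q\mathbb E_0t_1^2+4q\kappa^2\gamma$. Add the two bounds, and use (5) and $\mathbb E_0t_1^2\le2\kappa^2\iota_1$. ∎

### B.2 Proof of Lemma 3

Fix $m$. Write $U=y^{(m)}$ and $Z=(Z_1,\dots,Z_n)$, and let $y^{(-m)}$ denote the responses of the other factors. Integrating out $y^{(-m)}$ given $Z$ puts us in the setting of Lemma 4, with $\mathrm{KL}_U=\mathrm{KL}_m$.

Let $W_i=(U_{<i},Z_{-i})$. Independence of the samples and the chain rule give

$$I(U;Z)=\sum_iI(U_i;Z_i),\qquad I(U;Z\mid\Pi)=\sum_iI(U_i;Z\mid\Pi,U_{<i})\ge\sum_iI(U_i;Z_i\mid\Pi,W_i).$$

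Given $W_i$, sample $i$ has its original law. The responses on the other samples are independent of it and independent across workers. Integrating them out preserves the product form of the transcript, so Lemma 5 applies conditionally on $W_i$.

As $\Pr(Z_i=0)\ge1/2$, we have $I(y_i^{(j)};\Pi\mid Z_i=0,W_i)\le2I(y_i^{(j)};\Pi\mid Z,U_{<i})$. Consequently,

$$\mathrm{KL}_m\le32q\kappa^2\sum_i\Big(I(U_i;\Pi\mid Z,U_{<i})+\kappa^2\sum_{j\ne m}I(y_i^{(j)};\Pi\mid Z,U_{<i})\Big).$$

The first terms sum to $I(y^{(m)};\Pi\mid Z)$. Given $Z$, all responses are independent, and conditioning on additional independent responses cannot decrease these mutual informations. By the chain rule, the double sum over $i$ and $j\ne m$ is thus at most $I(y^{(-m)};\Pi\mid Z,U)\le b$.

The same independence gives $\sum_mI(y^{(m)};\Pi\mid Z)\le b$. Averaging over $m$ completes the proof. ∎

### B.3 Proof of Theorem 2

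We bound the three terms of $\psi$ separately.

**From information to error.** Draw the coefficient vectors independently and uniformly from $\{\pm\delta/\sqrt p\}^p$. Suppose that, for every value of the coins,

$$\frac1M\sum_mI\big(\beta_*^{(m)};y^{(m)},\Pi\mid X,\beta_*^{(-m)}\big)\le\frac p{50}.\tag{6}$$

A uniform sign that is guessed with error probability $\alpha$ has mutual information at least $2(1/2-\alpha)^2$ with its guess. The signs are independent of each other and of $X$. So (6) and Jensen's inequality show that the fraction $F$ of incorrect signs among all $pM$ estimated coordinates has $\mathbb EF\ge0.4$.

Since $F\le1$, we have $\Pr(F\ge0.1)\ge1/3$. Also $\mathrm{err}\ge\delta F$. Thus (6) implies

$$\Pr(\mathrm{err}\ge\delta/10)\ge1/3.\tag{7}$$

**The sampling term.** Use no corruption and $\delta^2=p/(25n)$. Each term in (6) is at most $I(\beta_*^{(m)};y^{(m)}\mid X)\le n\delta^2/2=p/50$. Hence $\mathrm{err}^*(b)\ge c\sqrt{p/n}$.

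**The pooled bias term.** Let $\delta=\eta/(100\sqrt M)$. Under two hypotheses, all coefficient vectors equal $+\delta$, or all equal $-\delta$, times the first basis vector. The two clean laws of sample $i$ given $x_i$ have total variation distance at most $\delta\sqrt M|x_{i1}|$.

Couple their components along $(1,\dots,1)$ maximally and keep the orthogonal components equal. A sample then agrees in all factors or differs in all factors. By Markov's inequality, at most $\eta n$ samples differ with probability at least $0.99$.

Under the first hypothesis, the adversary substitutes the coupled data whenever its budget permits. Under the second, it does nothing. The observed laws are within total variation distance $0.01$, and the two errors of any estimate sum to at least $2\delta$. Hence $\mathrm{err}^*(b)\ge c\eta/\sqrt M$.

**The communication term.** Set

$$q=\frac\eta{100},\qquad \kappa^2=\frac1{16}\min\Big\{1,\sqrt{\frac p{\eta b}}\Big\},\qquad \delta=\frac{q\kappa}{4L^2}.$$

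The third term of $\psi$ equals $4\eta\kappa$. If $\kappa^2<1/M$, it is covered by the pooled bias term. Assume $\kappa^2\ge1/M$, and draw the coefficients from the prior above.

We first define a truncated model. Let $P_\mu$ be $\mathcal N(\mu,1)$ conditioned on $[-L,L]$. For $|\mu|\le\delta L$,

$$\Big|\log\frac{dP_0}{dP_\mu}\Big|\le2|\mu|L\le\frac{q\kappa}2 .$$

Thus $\ell_\mu=(dP_0/dP_\mu-1)/q$ satisfies $|\ell_\mu|\le\kappa$ and has mean zero under $P_\mu$. The probability law $Q_\mu=(1+\ell_\mu)P_\mu$ obeys

$$(1-q)P_\mu+qQ_\mu=P_0.\tag{8}$$

Let $\mu_{im}$ be $x_i^T\beta_*^{(m)}$ clipped to $[-\delta L,\delta L]$. Draw independent Bernoulli$(q)$ labels $Z_i$. Then draw each $y_i^{(m)}$ independently from $P_{\mu_{im}}$ if $Z_i=0$, and from $Q_{\mu_{im}}$ if $Z_i=1$. For fixed features and coefficients, this is $(q,\kappa)$-faint corruption.

By (8), the law of $y^{(m)}$ is $P_0^{\otimes n}$ whatever the coefficients. The reference law defining $\mathrm{KL}_m$ therefore does not depend on $\beta_*^{(m)}$. Mutual information is at most the expected divergence from any such law. By Lemma 3, the left side of (6) is at most

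$$32q\kappa^2\Big(\kappa^2+\frac1M\Big)b\le64q\kappa^4b\le\frac p{400}.$$

So (7) holds in the truncated model.

It remains to realize this model under Definition 1. The adversary draws the labels. If at most $\eta n$ of them equal one, it replaces all responses of those samples by independent draws from $Q_{\mu_{im}}$. Otherwise it does nothing. The replacement laws are continuous, so the corruption vectors almost surely have exactly the same support.

The resulting data can be coupled to equal the truncated data unless one of three events occurs:

- More than $\eta n$ labels equal one. This has probability at most $0.01$.
- Some $|x_i^T\beta_*^{(m)}|$ exceeds $\delta L$.
- Some clean response lies outside $[-L,L]$.

The last two events together have probability at most $4nM\exp(-L^2/8)\le0.01$. In the true model, therefore, $\Pr(\mathrm{err}\ge\delta/10)\ge1/3-0.02>0.1$ on average over the prior, and hence for some coefficients. This gives

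$$\mathrm{err}^*(b)\ge\frac\delta{10}\ge\frac c\Lambda\min\Big\{\eta,\Big(\frac{p\eta^3}b\Big)^{1/4}\Big\}.$$

All three constructions use coefficient vectors of norm at most one. The largest of the three bounds is at least $c\,\psi(b)/\Lambda$. ∎
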